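# The Cost of Single-Run Derivative Estimation: Matching Bounds for the Generalized Likelihood Ratio Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized likelihood ratio (GLR) estimator differentiates the mean of a discontinuous sample performance from one run, but it needs the Jacobian of the simulation map. We determine how much of this work can be avoided when the map is accessed through automatic differentiation sweeps. We consider bounded performances with $m\ge4$ normal inputs, $m$ outputs and $d$ parameters, whose GLR weights up to a fixed order $s$ have second moment at most one on the unit parameter ball. In the worst case over this class, any algorithm that stays at the nominal parameter needs order $m/\epsilon^2$ sweeps to reach a small root-mean-square error $\epsilon$. GLR is therefore optimal among such algorithms. If the parameter may be perturbed, the optimal order is
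$$\epsilon^{-2}\min\{m,\ d^{2-2/s}m^{1/s},\ d^2\epsilon^{-2/(s-1)}\},$$
with the last term omitted for $s=1$. When $s\ge2$ and $d^2\le m$, the middle term is attained by an unbiased estimator that forms the Jacobian in one replication out of $m$, on average. The lower bounds hold for a single known indicator function.

**Keywords:** simulation • stochastic derivative estimation • generalized likelihood ratio • finite differences • oracle complexity

## 1. Introduction

The efficiency of a stochastic derivative estimator depends on its variance and on the work per replication (Glynn and Whitt 1992). Infinitesimal perturbation analysis (IPA) costs a constant multiple of one simulation run when implemented by automatic differentiation (Griewank and Walther 2008). It is generally biased, however, when the sample performance is discontinuous.

Peng et al. (2018) treat performances $\varphi(g(X;\theta))$ with $g$ smooth and $\varphi$ discontinuous. Their GLR estimator is unbiased and uses only the nominal run. Its weight contains the inverse of an $m\times m$ Jacobian and traces involving derivatives of that Jacobian. These quantities have closed forms in the authors' examples. For a general $g$, evaluating them directly costs about as much as $m$ runs.

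We ask whether another method can avoid this factor on the models where GLR has small variance. Such a method could solve linear systems approximately, sample the traces, share work between replications, or ignore the GLR formula altogether.

Subsequent work on GLR has developed higher-order weights (Peng et al. 2020), variance reduction (Peng et al. 2022), and boundary terms (Ren and Fu 2025). Finite differences are analyzed by L'Ecuyer and Perron (1994) and Li et al. (2026). Lower bounds from noisy function values appear in Polyak and Tsybakov (1990) and Lam et al. (2020), but the algorithms there cannot choose the random inputs or differentiate the simulator. Sun et al. (2019), Braverman et al. (2020), and Dereziński et al. (2026) bound the number of matrix–vector products needed for problems in linear algebra. Those bounds do not settle our question, because a derivative estimator need not solve any prescribed linear system. We know of no earlier lower bound for the problem studied here.

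For the model class and cost measure defined in Section 2.1, our contributions are the following.

- We prove that GLR has optimal worst-case cost, up to a constant, among all algorithms that stay at the nominal parameter.
- We construct an unbiased estimator that perturbs the parameter. For a scalar parameter and $s$ square-integrable weights, it reduces the factor $m$ to $m^{1/s}$.
- We prove matching lower bounds jointly in $m$, $d$, the accuracy, and the size of the permitted perturbation.

Section 2 states and proves the main theorem. Section 3 gives consequences and a second lower bound, for Jacobians close to the identity. Section 4 concludes.

## 2. General Theory

Section 2.1 defines the problem, and Section 2.2 outlines the argument. The upper and lower bounds are proved in Sections 2.3 and 2.4.

### 2.1. Problem Formulation

Let $X$ be standard normal in $\mathbb R^m$, with density $f$, and let $\Theta$ be the closed unit ball of $\mathbb R^d$. A *model* consists of a map $g:\mathbb R^m\times\Theta\to\mathbb R^m$ and a measurable function $\varphi$ with $|\varphi|\le1$. We want to estimate $\nabla\alpha(0)$, where
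$$\alpha(\theta)=\mathbb E[\varphi(g(X;\theta))].$$

Suppose $J=\partial_xg$ is invertible at $(x,\theta)$. Let $x(\theta')$ be the local solution of $g(x(\theta');\theta')=g(x;\theta)$, and set
$$p(\theta')=\frac{f(x(\theta'))}{|\det J(x(\theta');\theta')|}.$$
For a unit vector $e\in\mathbb R^d$, the GLR weight of order $j$ is
$$\omega_j(x,\theta;e)=\frac{\partial_e^{\,j-1}\nabla p(\theta)}{p(\theta)}\in\mathbb R^d.$$
For $d=1$, this gives $\omega_1=-\operatorname{div}(fJ^{-1}\partial_\theta g)/f$, the weight of Peng et al. (2018); see Ren and Fu (2025, Proposition 2).

Fix an integer $s\ge1$. The class $\mathcal G_s$ consists of the models that satisfy the following conditions for all $\theta\in\Theta$, unit vectors $e$, and $1\le j\le s$.

**(C.1)** *Smoothness:* $g\in C^{s+1}$, and $J(\cdot\,;\theta)$ is invertible almost everywhere.

**(C.2)** *Unbiasedness:* $\alpha\in C^s$, and $\partial_e^{j-1}\nabla\alpha(\theta)=\mathbb E[\varphi(g(X;\theta))\,\omega_j(X,\theta;e)]$.

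**(C.3)** *Bounded second moment:* $\mathbb E|\omega_j(X,\theta;e)|^2\le1$.

An algorithm knows $\varphi$ and accesses $g$ through *sweeps*. In one sweep it chooses a point $(x,\theta)$, directions $\xi_1,\dots,\xi_j\in\mathbb R^{m+d}$ with $0\le j\le s$, and a vector $\lambda\in\mathbb R^m$. It receives the exact values at that point of
$$\partial_{\xi_1}\cdots\partial_{\xi_j}g\qquad\text{and}\qquad\nabla_{(x,\theta)}\big(\lambda^T\partial_{\xi_1}\cdots\partial_{\xi_j}g\big).$$
Automatic differentiation computes a sweep at $O_s(1)$ times the cost of evaluating $g$.

Algorithms are measurable and may be randomized, adaptive, and biased. They may choose any inputs $x$, and all computation other than sweeps is free. An algorithm has *radius* $\rho$ if it only requests sweeps with $|\theta|\le\rho$. Radius zero covers single-run estimators, and also methods that perform additional runs at the nominal parameter.

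Let $N(\epsilon,\rho)$ be the infimum of the numbers $N$ for which some algorithm of radius $\rho$ has, on every model in $\mathcal G_s$, mean squared Euclidean error at most $\epsilon^2$ and expected sweep count at most $N$.

**Theorem 1.** *For each $s\ge1$ there is $\epsilon_s>0$ such that, for all $m\ge4$, $d\ge1$, $\rho\in[0,1]$, and $0<\epsilon\le\epsilon_s$,*
$$N(\epsilon,\rho)\asymp\frac1{\epsilon^2}\min\Big\{m,\frac{d^2}{h^2}\Big\},\tag{1}$$
*where*
$$h=\min\{\rho,h_0\},\qquad h_0=\max\big\{(d^2/m)^{1/(2s)},\ \epsilon^{1/(s-1)}\big\}.$$
*The implied constants depend only on $s$. We read $d^2/0$ as $\infty$, and $\epsilon^{1/(s-1)}$ as $0$ when $s=1$.*

*The lower bound holds even if $\varphi(y)=\mathbf 1\{y_1\le1/2\}$, $g$ is infinitely differentiable, and $g(\cdot\,;\theta)$ is a diffeomorphism onto an open set that does not depend on $\theta$.*

**Remark 1.** The theorem concerns access through sweeps. It does not limit methods that exploit a known formula for $g$. Also, $\mathcal G_s$ bounds the weights but not the derivatives of $g$, and the hard models for Theorem 1 are badly conditioned. Section 3.3 removes the ill-conditioning when $s=d=1$.

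### 2.2. Overview of the Argument

For the upper bound, we write the bias of a finite difference as the mean of a higher-order GLR estimator. That estimator is expensive, but its second moment is small, so it can be evaluated rarely.

The lower bound needs models on which GLR has small variance although a few sweeps reveal little. The construction has three ingredients.

1. *Random signs.* The first output is assembled from many slightly biased signs. Their biases determine the gradient, and a sweep of this output reads at most one sign.
2. *Completion.* A second output, given by the transformation of Rosenblatt (1952), makes the weights depend on the signs only through a smooth average. The weights are then small, but this output would reveal the average.
3. *Masking.* We mix the second output with $m-3$ further coordinates. The weights barely change, and $m-3$ sweeps learn almost nothing from the mixture.

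We place independent copies of this construction on many parts of the input space, so that unmasking one copy says little about the gradient.

### 2.3. Finite Differences with a Rare GLR Correction

**Lemma 1.** *Under (C.1), wherever $J$ is invertible, each $\omega_j$ with $j\le s$ can be computed from $O_s(m)$ sweeps.*

*Proof.* Put $\ell=\log f-\log|\det J|$. Implicit differentiation gives
$$\omega_1=\nabla_\theta\ell-(\partial_\theta g)^TJ^{-T}\nabla_x\ell.$$
The matrix $J$ takes $m$ sweeps. If $\lambda_i^T$ is the $i$th row of $J^{-1}$, held fixed, then
$$\nabla\log|\det J|=\sum_{i=1}^m\nabla(\lambda_i^T\partial_{x_i}g).$$
This takes $m$ more sweeps, and the product with $(\partial_\theta g)^T$ takes one.

For $j\ge2$, differentiate $\nabla p=p\,\omega_1$ a total of $j-1$ times along the curve $t\mapsto(x(\theta+te),\theta+te)$. Since $g$ is constant on this curve, its Taylor coefficients follow recursively from $O_s(1)$ sweeps and linear solves with the known matrix $J$. By the chain and product rules, each required derivative of the $2m+1$ quantities above is a sum of $O_s(1)$ sweep outputs with at most $j$ directions. The derivatives of $p$ follow from those of $x$ and $J$. ∎

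Now let $s\ge2$, $r=s-1$, $h\in(0,1]$, and $\bar h=h/(2r)$. Independently of $X$ and of each other, draw

- $\zeta$ uniformly from the unit sphere of $\mathbb R^d$;
- $V$ uniformly from the ball of radius $\bar h$;
- $S$ as a sum of $r$ independent uniform variables on $[0,1]$;
- $I$ as a Bernoulli variable with mean $1/m$.

Define
$$F=\sum_{l=1}^r(-1)^{l+1}\binom rl\frac d{l\bar h}\,\varphi(g(X;l\bar h\zeta))\,\zeta,$$
$$R=(-|V|)^r\,\varphi(g(X;SV))\,\omega_s(X,SV;V/|V|).$$
The term $F$ extrapolates the sphere estimator used by Flaxman et al. (2005). Removing a bias by a randomly evaluated correction is also an established device; see Rhee and Glynn (2015).

**Theorem 2.** *For $s\ge2$ and every model in $\mathcal G_s$, the estimator $F+mIR$ is unbiased for $\nabla\alpha(0)$. It has radius $h$, uses $O_s(1)$ sweeps in expectation, and satisfies*
$$\mathbb E|F+mIR|^2\le C_s\big(d^2h^{-2}+mh^{2s-2}\big).$$

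*Proof.* By the divergence theorem,
$$\frac d{l\bar h}\,\mathbb E[\alpha(l\bar h\zeta)\zeta]=\mathbb E[\nabla\alpha(lV)].$$
Applying the fundamental theorem of calculus $r$ times, and then (C.2), gives
$$\sum_{l=0}^r(-1)^l\binom rl\nabla\alpha(lV)=(-1)^r\,\mathbb E\big[(\partial_V^r\nabla\alpha)(SV)\mid V\big]=\mathbb E[R\mid V],$$
where $\partial_V$ is the derivative in direction $V$. Hence $\mathbb EF+\mathbb ER=\nabla\alpha(0)$.

We have $|F|\le2^rd/\bar h$, and (C.3) gives $\mathbb E|R|^2\le\bar h^{2r}$. These imply the moment bound. The term $R$ is computed only when $I=1$, so Lemma 1 gives the cost. ∎

*Proof of the upper bound in Theorem 1.* Averaging $\lceil\epsilon^{-2}\rceil$ GLR replications costs $O(m/\epsilon^2)$ sweeps at radius zero. This suffices if $s=1$ or $\rho=0$, since then $d^2/h^2\ge m$.

Otherwise, take $h$ from (1). If $h^{2s}\le d^2/m$, the estimator of Theorem 2 has second moment $O_s(d^2/h^2)$. If not, then $h^{s-1}\le\epsilon$, so $F$ alone has bias at most $\bar h^r\le\epsilon/2$. In either case, averaging $O_s(d^2/(h^2\epsilon^2))$ replications suffices. ∎

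### 2.4. Technical Details for the Lower Bound

We first show that a few matrix–vector products cannot detect a small perturbation of a random matrix of deficient rank. Sun et al. (2019) prove a statement of this kind for one-sided products and a particular ensemble. We need two-sided products and an arbitrary density.

A *query* to a matrix $B$ returns $Bx$ and $B^T\lambda$ for chosen vectors $x,\lambda$. Let $\mathcal R_k$ be the manifold of matrices of a given size and rank $k$, with its Riemannian volume. For $k=0$, the volume is a point mass.

**Lemma 2.** *For $p\in L^1(\mathcal R_k)$, define*
$$\Omega_k(p,\delta)=\sup_{A,\ \|C\|\le\delta}\Big|\int\big(A(B+C)-A(B)\big)\,p(B)\,dB\Big|,$$
*where $A$ ranges over the $[0,1]$-valued functions computable by $k$ adaptive queries. Then $\Omega_k(p,\delta)\to0$ as $\delta\to0$.*

*Proof.* We use induction on $k$, for all matrix sizes. If $k=0$, then $A$ is constant.

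Let $k\ge1$, and let $\Omega_k^0$ be the same supremum with the first query fixed as $(e_1,e_1)$. Both suprema are 1-Lipschitz in $p\in L^1$. Orthogonal changes of the row and column bases reduce any first query to this one, and the corresponding transforms of $p$ form a compact subset of $L^1$. It therefore suffices to prove that $\Omega_k^0(p,\delta)\to0$ for each fixed $p$.

Let $P$ consist of the first row and column of $B$. Almost everywhere $B_{11}\ne0$, and we set
$$Q(P)=B_{21}B_{12}/B_{11},\qquad Z=B_{22}-Q(P).$$
The map $B\mapsto(P,Z)$ is a diffeomorphism from this part of $\mathcal R_k$ onto $\{P:B_{11}\ne0\}\times\mathcal R_{k-1}$. Let $\tilde p(P,Z)$ be the transformed density.

The first query reveals $P$. Each later query can be answered from $P$ and one query to $Z$. Thus $A(B)=A_P(Z)$, where $A_P$ uses $k-1$ queries.

Adding $C$ changes $P$ to $P'=P+P_C$, where $P_C$ is the first row and column of $C$. It changes $Z$ to $Z+E(P',C)$, where
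$$E(P',C)=C_{22}+Q(P'-P_C)-Q(P').$$
Changing variables from $P$ to $P'$ yields
$$\Omega_k^0(p,\delta)\le\sup_{\|C\|\le\delta}\|\tilde p(\cdot-P_C,\cdot)-\tilde p\|_1+\int\Omega_{k-1}\Big(\tilde p(P,\cdot),\ \sup_{\|C\|\le\delta}\|E(P,C)\|\Big)\,dP.$$
The first term tends to zero by continuity of translation in $L^1$. For almost every $P$, the integrand tends to zero by induction, and it is at most $\|\tilde p(P,\cdot)\|_1$. Dominated convergence completes the proof. ∎

The lower bound follows from the next proposition, which has a free scale $\eta$.

**Proposition 1.** *There is $c\in(0,1)$, depending only on $s$, such that for $m\ge4$, $d\ge1$, $\rho\in[0,1]$, $\eta\in(0,1]$, and $0<\epsilon\le c\eta^{s-1}$,*
$$N(\epsilon,\rho)\ge\frac c{\epsilon^2}\min\Big\{m\eta^{2s-2},\ \frac{d^2}{\min(\rho,\eta)^2}\Big\}.$$
*This holds on the subclass described in Theorem 1.*

We construct the models, bound the information in one block, and then prove the proposition.

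Put $k=m-3$ and $K=\lceil\epsilon^{-2}\rceil$. Let $0<\gamma\le\min(\epsilon,1/8)$ be a tolerance, which will tend to zero. The auxiliary quantities $\kappa,n,\gamma_0,\delta$ below are chosen in that order, after $\gamma$.

Fix smooth functions $\chi,\tilde\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$, such that $\int\chi=1/2$, $\chi(1/2)=1$, and $\tilde\chi=1$ on the support of $\chi$. Fix a smooth $\Xi:\mathbb R^d\to[0,1]$ with compact support in $(-1/2,1/2)^d$ and integral $1/2$.

**1. Random signs.** Fix a smooth $b:\mathbb R\to[0,1]$ with $b(0)=1$ and $b=0$ on $[1,\infty)$. For $a\in\{\pm1\}^d$, set
$$\beta_a(\theta)=\frac\tau{\sqrt d}\,(a^T\theta)\,b(|\theta|^2/\eta^2),\qquad\tau=c_s\eta^{s-1}.$$
Derivatives of $\beta_a$ of order $j\le s$ along unit vectors are $O_s(\tau\eta^{1-j})$, uniformly in $d$. We can thus choose $c_s\le1/16$ so that
$$|\beta_a|\le1/16,\qquad|\partial_e^{j-1}\nabla\beta_a|\le1/8\quad(1\le j\le s).$$
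Note that $\nabla\beta_a(0)=\tau a/\sqrt d$.

Let $0<\kappa\le\gamma/\sqrt d$, and let $n$ be a positive integer. Let $\vartheta$ range over the points of $(\kappa/n)\mathbb Z^d$ with $|\vartheta|\le2$. Number the residue classes modulo $\kappa\mathbb Z^d$ by $l(\vartheta)\in\{0,\dots,n^d-1\}$. Given $a$, draw independent signs $\sigma_\vartheta$ with means $8\beta_a(\vartheta)$, and put
$$t(v,\theta)=\frac12\sum_\vartheta\sigma_\vartheta\,\chi\big(n^dv-l(\vartheta)\big)\,\Xi\Big(\frac{\theta-\vartheta}\kappa\Big).$$
The summands have disjoint compact supports. Hence $|t|\le1/2$, and near any point $(v,\theta)$ the function $t$ depends on at most one sign, whose index satisfies $|\vartheta-\theta|\le\gamma$.

Consider the average
$$\bar t(\theta)=\int_0^1t(v,\theta)\,dv=\frac1{4n^d}\sum_\vartheta\sigma_\vartheta\,\Xi\Big(\frac{\theta-\vartheta}\kappa\Big).$$
At most $n^d$ terms contribute at any $\theta$. For fixed $\kappa$, every derivative of $\bar t$ is therefore bounded uniformly in $n$ and has pointwise variance $O(n^{-d})$. Its mean is a Riemann sum for the corresponding derivative of $\beta_a*(2\kappa^{-d}\Xi(\cdot/\kappa))$. By equicontinuity, $\bar t$ converges in probability to this convolution in $C^s(\Theta)$ as $n\to\infty$. The convolution tends to $\beta_a$ in $C^s(\Theta)$ as $\kappa\to0$.

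Choose $\kappa$ and then $n$ so that, for every $a$, the following event has probability at least $1-\gamma$:
$$|\partial_e^{j-1}\nabla(\bar t-\beta_a)|\le\gamma\quad\text{on }\Theta,\text{ for all unit }e\text{ and }1\le j\le s.\tag{2}$$
From now on, the sign array $\sigma$ is drawn conditionally on (2).

**2. Completion.** For $u,v,\mu\in[0,1]$, define $y,y'\in[0,1]$ by
$$u=y+\mu\,t(v,\theta)\,y(1-y),\qquad y'=\frac{v+\mu(1-2y)\int_0^vt(v',\theta)\,dv'}{1+\mu(1-2y)\bar t(\theta)}.$$
Since $|t|\le1/2$, both maps in $(u,v)\mapsto(y,v)\mapsto(y,y')$ are diffeomorphisms of the closed unit square, smooth in $(\mu,\theta)$.

If $(u,v)$ is uniform, then $(y,v)$ has density $1+\mu(1-2y)t(v,\theta)$. Dividing by $\partial y'/\partial v$, taken at fixed $y$, shows that $(y,y')$ has density
$$1+\mu(1-2y)\bar t(\theta).\tag{3}$$

**3. Masking.** Number all possible sign arrays, whether or not they satisfy (2), as $1,\dots,D$. Let $\Psi(u,v,\mu,\theta)\in\mathbb R^D$ list the values of $y'-v$ produced by these arrays. The function $\Psi$ is deterministic, and it vanishes when $\mu=0$.

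Let $L_0$ be the $(k+1)\times k$ matrix formed by $I_k$ and a final zero row. Independently of $(a,\sigma)$, draw $L$ uniformly from $\|L-L_0\|<1/2$, and draw a $k\times D$ matrix $\Gamma$ uniformly from $\|\Gamma\|<\gamma_0$. Set
$$B=L\,(I_k\ \ \Gamma),\qquad C_\sigma=\delta\,e_{k+1}e_{k+\sigma}^T.$$
The pair $(L,\Gamma)$ gives local coordinates on $\mathcal R_k$, so $B$ has a density $p_B$ there. Once $\gamma_0$ is fixed, Lemma 2 lets us choose $\delta>0$ with $\Omega_k(p_B,\delta)\le\gamma$.

Write the input as $x=(x_1,x_2,x_3,w)$ with $w\in\mathbb R^k$. Put $(u,v,z)=(\Phi(x_1),\Phi(x_2),\Phi(x_3))$, where $\Phi$ is the standard normal distribution function. For $0\le i<K$, *block* $i$ is the region $i\le Kz<i+1$. Each block has its own triple $(a,\sigma,B)$. On block $i$, put $\mu=\chi(Kz-i)$ and $\tilde\mu=\tilde\chi(Kz-i)$, and define $g=(y,z,G)$, where
$$G=(B+C_\sigma)\begin{pmatrix}\tilde\mu w\\ \Psi\end{pmatrix}+(1-\tilde\mu)L_0w+\delta v\,e_{k+1}.\tag{4}$$
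Near the block boundaries $g=(u,z,w,\delta v)$, so $g$ is infinitely differentiable. Let $\varphi$ be the indicator that the first output is at most $1/2$.

**Lemma 3.** *If $\gamma_0$ is small enough, then for every $\delta>0$ all these models belong to the subclass of $\mathcal G_s$ described in Theorem 1. With $\bar t_i$ denoting the average for block $i$,*
$$\nabla\alpha(0)=\frac1{8K}\sum_i\nabla\bar t_i(0).\tag{5}$$

*Proof.* Put $w'=w+\Gamma\Psi$ and $L_z=\tilde\mu L+(1-\tilde\mu)L_0$. Since $\tilde\mu\Psi=\Psi$, equation (4) becomes
$$G=L_zw'+\delta y'e_{k+1}.$$
The top $k\times k$ block of $L_z$ is invertible. Thus $g$ is the image of $(y,z,y',w')$ under a diffeomorphism that does not depend on $\theta$. Such a diffeomorphism does not change the weights.

The map $x\mapsto(y,z,y',w')$ is a diffeomorphism onto $(0,1)^3\times\mathbb R^k$. By (3), the image of $X$ has density
$$p_\theta=\big(1+\mu(1-2y)\bar t(\theta)\big)\,f_k\big(w'-\Gamma\hat\Psi(y,y',\mu,\theta)\big).$$
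Here $f_k$ is the standard normal density, and $\hat\Psi$ is $\Psi$ in the new coordinates. There are finitely many possible functions $\hat\Psi$, each smooth on a compact set. The $\theta$-derivatives of $p_\theta$ therefore have an integrable majorant, which proves (C.2). The product rule gives
$$\omega_j=\frac{\mu(1-2y)\,\partial_e^{j-1}\nabla\bar t}{1+\mu(1-2y)\bar t}+O\big(\gamma_0(1+|w|)^s\big),$$
with a constant independent of $\delta$ and of $\gamma_0\le1$. By (2), the first term has norm at most $1/2$. Hence (C.3) holds for small $\gamma_0$.

Finally, (3) gives $\mathbb P(y\le1/2\mid z)=1/2+\mu\bar t(\theta)/4$. Integrating over $z$ proves (5). ∎

Set $\Delta=8\tau\min(\rho+\gamma,\eta)/\sqrt d$, so that $\Delta\le1/2$.

**Lemma 4.** *Suppose the coordinates of $a$ are independent. Let a procedure of radius $\rho$ make an almost surely finite number $q$ of sweeps in one block. If $T$ is its transcript, including its random seed, then*
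$$\mathbb E\big|\mathbb E[a\mid T]-\mathbb Ea\big|^2\le4\Big(\frac dk+\Delta^2\Big)\mathbb Eq+48\gamma(d+m).$$

*Proof.* In (4), a constant matrix multiplies a known vector function, and the other terms are known. A mixed derivative of $G$ therefore requires one product with $B+C_\sigma$. All derivatives of $\lambda^TG$ are determined by one product with its transpose. The output $y$ locally depends on at most one sign. So each sweep can be answered from one sign and one query to $B+C_\sigma$.

Truncate the procedure before sweep $k+1$. Define an *ideal experiment* by replacing $B+C_\sigma$ with $B$ and removing the conditioning on (2). The first change moves the joint law of $a$ and the truncated transcript by at most $\gamma$ in total variation. This follows from Lemma 2, applied with $a$, $\sigma$, and the seed fixed. The second change moves it by at most $\gamma$. In the ideal experiment $B$ is independent of $(a,\sigma)$, so it can be counted as part of the seed. Write $\mathbb E'$ for expectation in that experiment.

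The mean of $\sigma_\vartheta$ given $a$ is $a^T\psi(\vartheta)$, where
$$\psi(\vartheta)=8\tau d^{-1/2}\,b(|\vartheta|^2/\eta^2)\,\vartheta.$$
Every sign that the procedure can read has $|\psi(\vartheta)|\le\Delta$.

Fix $j$ and condition on all other coordinates of $a$. An outcome of a new sign has probabilities $p_+,p_-\in[1/4,3/4]$ under $a_j=\pm1$, with $|p_+-p_-|=|\psi_j(\vartheta)|$. If $o$ is the current posterior probability of $a_j=1$, the posterior mean of $a_j$ moves by
$$\frac{2o(1-o)|p_+-p_-|}{op_++(1-o)p_-}\le2|\psi_j(\vartheta)|.$$
Add the squared martingale increments, remove the extra conditioning by Jensen's inequality, and sum over $j$. For the truncated transcript $T'$, this gives
$$\mathbb E'\big|\mathbb E'[a\mid T']-\mathbb Ea\big|^2\le4\Delta^2\,\mathbb E'\min(q,k).\tag{6}$$

Return to the real experiment, and let $H=(\mathbb E[a\mid T]-\mathbb Ea)\mathbf 1\{q\le k\}$. This is a function of $T'$, which we may take to be bounded by $2\sqrt d$ everywhere. The variable
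$$Y=2(a-\mathbb Ea)^TH-|H|^2-4\Delta^2\min(q,k)$$
satisfies $|Y|\le12d+k$. Completing the square and using (6) gives $\mathbb E'Y\le0$. Consequently,
$$\mathbb E|H|^2-4\Delta^2\,\mathbb E\min(q,k)=\mathbb EY\le4\gamma(12d+k).$$
The event $q>k$ contributes at most $4d\,\mathbb P(q>k)\le4d\,\mathbb Eq/k$ to the left side of the lemma. ∎

*Proof of Proposition 1.* We use Assouad's method (see Tsybakov 2009, Chapter 2). Take $c\le c_s/64$, so that $\pi=32\epsilon/\tau\le1/2$. Draw $\nu$ uniformly from $\{\pm1\}^d$. Given $\nu$, generate the blocks independently, with independent coordinates $a^i_j$ of mean $\pi\nu_j$.

Suppose an algorithm has mean squared error at most $\epsilon^2$ and expected cost at most $N$ on these models. By (2) and (5), the root-mean-square distance from $\nabla\alpha(0)$ to $4\epsilon\nu/\sqrt d$ is at most $(\gamma+\tau/\sqrt K)/8\le\epsilon$. Rescaling the algorithm's output gives an estimator with
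$$\mathbb E|\hat\nu-\nu|^2\le d/4.$$

Let $P_\nu$ be the law of the transcript $T$, and let $\nu^j$ be $\nu$ with coordinate $j$ reversed. Since $(\hat\nu_j-1)^2+(\hat\nu_j+1)^2\ge2$, the average over $\nu$ and $j$ of the total variation distance between $P_\nu$ and $P_{\nu^j}$ is at least $3/4$. Pinsker's and Jensen's inequalities give
$$\frac1d\sum_j\mathbb E\,\mathrm{KL}(P_\nu\,\|\,P_{\nu^j})\ge1.\tag{7}$$

For fixed $\nu$, the blocks remain independent conditionally on the transcript. This follows by induction, because each request is determined by the past and each answer depends on one block. Therefore
$$\frac{dP_{\nu^j}}{dP_\nu}=\prod_i\Lambda_{ij},$$
where
$$\Lambda_{ij}=\mathbb E_\nu\Big[\frac{1-\pi\nu_ja_j^i}{1+\pi\nu_ja_j^i}\,\Big|\,T\Big]=1-\frac{2\pi\nu_j}{1-\pi^2}\big(\mathbb E_\nu[a_j^i\mid T]-\pi\nu_j\big).$$
Each $\Lambda_{ij}$ has mean one and is at least $1/3$. For $x\ge1/3$ we have $-\log x\le1-x+(1-x)^2$. Hence
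$$\sum_j\mathrm{KL}(P_\nu\,\|\,P_{\nu^j})\le8\pi^2\sum_i\mathbb E_\nu\big|\mathbb E_\nu[a^i\mid T]-\pi\nu\big|^2.$$

Apply Lemma 4 to each block, counting the other blocks as part of the seed. Revealing them can only increase the corresponding term. The expected sweep counts sum to at most $N$, so (7) gives
$$1\le32\pi^2N\Big(\frac1k+\frac{\Delta^2}d\Big)+\frac{384\pi^2K(d+m)}d\,\gamma.$$
Letting $\gamma\to0$ yields
$$1\le32^3\epsilon^2N\Big(\frac1{\tau^2k}+\frac{64\min(\rho,\eta)^2}{d^2}\Big).$$
Since $k\ge m/4$ and $\tau=c_s\eta^{s-1}$, the proposition follows. ∎

*Proof of the lower bound in Theorem 1.* Take $\epsilon_s=c$. The minimum in (1) is the larger of
$$\min\{m,d^2/\rho^2\}\qquad\text{and}\qquad\min\{m,d^2/h_0^2\}.$$
Proposition 1 with $\eta=1$ gives the bound corresponding to the first quantity.

For the second, let
$$\eta_0=\max\{(d^2/m)^{1/(2s)},\ (\epsilon/c)^{1/(s-1)}\},$$
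omitting the last entry when $s=1$. Then $\eta_0\asymp h_0$. If $\eta_0\le1$, apply the proposition with $\eta=\eta_0$ and use $m\eta_0^{2s-2}\ge d^2/\eta_0^2$. If $\eta_0>1$, then $\rho=O_s(h_0)$, and the first bound suffices. ∎

## 3. Applications

We spell out Theorem 1 in two settings, and then treat well-conditioned models.

### 3.1. Probability Constraints

The hard performance in Theorem 1 is the indicator of one inequality. The theorem therefore applies to derivatives of probability constraints, the first application considered by Peng et al. (2018). Table 1 gives the rates for a scalar parameter.

**Table 1.** Optimal worst-case order of the sweep count on $\mathcal G_s$, for $d=1$.

| $s$ | Nominal parameter only ($\rho=0$) | Perturbations allowed ($\rho=1$) |
|---|---|---|
| 1 | $m\epsilon^{-2}$ | $m\epsilon^{-2}$ |
| 2 | $m\epsilon^{-2}$ | $\min\{m^{1/2}\epsilon^{-2},\ \epsilon^{-4}\}$ |
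| 3 | $m\epsilon^{-2}$ | $\min\{m^{1/3}\epsilon^{-2},\ \epsilon^{-3}\}$ |

Additional smoothness does not improve the order at the nominal parameter. By (1), perturbations of size $O(m^{-1/2})$ do not improve it either.

### 3.2. Unbiased Gradients with Many Parameters

For an estimator that is unbiased on $\mathcal G_s$, consider its worst-case expected sweep count multiplied by its worst-case total variance.

**Corollary 1.** *For $m\ge4$, the infimum of this product over estimators of radius one has order $\min\{m,d^{2-2/s}m^{1/s}\}$. Over estimators of radius zero, it has order $m$.*

*Proof.* For the upper bounds, use GLR or, when $s\ge2$ and $d^2\le m$, Theorem 2 with $h=(d^2/m)^{1/(2s)}$. For the lower bounds, average $\lceil v/\epsilon^2\rceil$ copies of an estimator with variance at most $v$, apply Theorem 1, and let $\epsilon\to0$. ∎

Thus, for $s\ge2$, the product $m$ achieved by GLR is optimal in order exactly when $d$ is at least of order $\sqrt m$.

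### 3.3. Well-Conditioned Models

When $J$ is close to the identity, linear systems are cheap to solve. One might then hope to remove the factor $m$ by randomized trace estimation (Hutchinson 1989). For $s=1$, neither this nor any other use of sweeps succeeds in the worst case.

**Theorem 3.** *Let $s=d=1$, $m\ge4$, and $\delta_0>0$. Restrict $\mathcal G_1$ to models with $\varphi(y)=\mathbf 1\{y_1\le1/2\}$ and $\|J-I\|\le\delta_0$ everywhere. There is an absolute constant $c>0$ such that, for $\epsilon\le c$, any algorithm with mean squared error at most $\epsilon^2$ on this class has worst-case expected sweep count at least $cm/\epsilon^2$.*

*Proof.* Write $x=(x_1,x_2,w)$ with $w\in\mathbb R^k$, where now $k=m-2$. Let $\varrho:\mathbb R^k\to[0,1]$ be smooth and compactly supported, with standard normal mean $1/2$. For an integer $K$ chosen below and $0\le i<K$, put
$$\chi_i(x)=\chi(x_1)\,\chi(K\Phi(x_2)-i)\,\varrho(w).$$
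Let the scalars $a_i$ and the entries of the $k\times k$ matrices $M_i$ be independent standard normal variables. Define a compactly supported vector field $U$ by $U_2=0$ and
$$U_1=\sum_i\Big(a_i\chi_i+\frac{\operatorname{div}_w(f\chi_iM_iw)}f\Big),\qquad U_w=-\sum_i\frac{\partial_{x_1}(f\chi_i)}f\,M_iw.$$
The matrices cancel in the weighted divergence:
$$\operatorname{div}(fU)=\sum_ia_i\,\partial_{x_1}(f\chi_i).$$

Set $g(x;\theta)=x+c_1\delta\sin(\theta/\delta)U(x)$. For each realization and all small $\delta$, this is a diffeomorphism that equals the identity outside a fixed compact set and has $\|J-I\|\le\delta_0$. Conditions (C.1) and (C.2) follow. Uniformly in $(x,\theta)$,
$$\omega_1=-c_1\cos(\theta/\delta)\sum_ia_i(\partial_{x_1}\chi_i-x_1\chi_i)+O(\delta),$$
and the error term vanishes at $\theta=0$. The main term has second moment $O(c_1^2K^{-1}\sum_ia_i^2)$. Choose a small absolute constant $c_1$, and then a small deterministic $\delta$, so that the model belongs to the stated class with probability at least $0.9$. For these models, integrating the weight over $x_1\le1/2$ gives
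$$\alpha'(0)=-\frac{c_2}K\sum_ia_i,\qquad c_2=c_1\Phi'(1/2)/4.\tag{8}$$

Reveal every value $a_i+\operatorname{tr}M_i$ for free. On block $i$,
$$U_1=\chi_i\,(a_i+\operatorname{tr}M_i)+(\nabla_w\chi_i-\chi_iw)^TM_iw.$$
Thus $\lambda^TU$ is a known function plus $P(x)^TM_iw$, with $P$ known. Since $s=1$, a sweep can be answered from at most two products with $M_i$ and one with $M_i^T$.

If block $i$ receives fewer than $k/3$ sweeps, some unit vector $e$ is orthogonal to all the vectors used in these products. No observation then changes when $(a_i,M_i)$ moves in the direction $(1,-ee^T)$.

Suppose the expected cost is at most $Kk/60$ on the class. Stop the algorithm, with output zero, if it requests more than $Kk/6$ sweeps. On a model in the class, this happens with probability at most $0.1$. At least $K/2$ blocks receive fewer than $k/3$ sweeps.

Given adaptively chosen linear observations, a standard normal vector remains normal, with covariance equal to the projection onto the unobserved subspace. The unobserved directions found above are mutually orthogonal. Hence the right side of (8) is conditionally normal with variance at least $c_2^2/(4K)$.

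The output therefore differs from that quantity by more than $c_2/(4\sqrt K)$ with probability at least $0.6$. With probability at least $0.4$, this happens on a model in the class and without a forced stop. It follows that $\epsilon^2\ge c_2^2/(40K)$.

Taking $K=\lfloor c_2^2/(41\epsilon^2)\rfloor$, which is positive for small $\epsilon$, gives a contradiction. The cost thus exceeds $Kk/60\ge cm/\epsilon^2$. ∎

## 4. Conclusions

On $\mathcal G_s$, with access through sweeps, the factor $m$ in the cost of GLR cannot be removed at the nominal parameter. When $s\ge2$ and $d^2\le m$, perturbing the parameter reduces it to $d^{2-2/s}m^{1/s}$, and no unbiased estimator does better in order.

Two questions remain open here. We have not determined the optimal cost for well-conditioned models when $s\ge2$. Our constants also depend on $s$, so the results do not identify the optimal cost when weights of all orders are controlled.
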